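\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=tikz]{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\textbf{Lower bounds on the number of Newton systems for convex quadratic problems with bound constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies methods that minimize a strongly convex quadratic subject to bounds and access its Hessian only through linear systems. One oracle call solves exactly a Newton system restricted to any subspace and shifted by any positive semidefinite matrix. This covers Hessian-vector products and the steps of active-set, splitting, and interior-point methods. For large dimension $n$ and condition number $\kappa$, we prove that every deterministic method needs at least a constant times $\min\{\sqrt{n},\sqrt{\kappa}\log(1/\epsilon)\}$ calls to reduce the optimality gap by a factor $\epsilon\leq 1/256$. This holds even for augmented Lagrangian subproblems whose Hessian has two distinct eigenvalues, which MINRES would solve in two iterations without the bounds. Among deterministic methods in this model, accelerated projected gradient is therefore optimal up to a constant when $n\geq\kappa\log^{2}(1/\epsilon)$, and the short-step barrier method is optimal up to a factor $\log(n\kappa/\epsilon)$ otherwise. The same construction gives a deterministic lower bound of order $\sqrt{n}$ weighted least-squares solves for linear feasibility problems with inverse-polynomial margins. For randomized methods, we show that the best dimension-independent linear rate per call is exactly $(\sqrt{\kappa}-1)/(\sqrt{\kappa}+1)$, even if the spectrum consists of two arbitrarily narrow clusters.
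\end{abstract}

\section{Introduction}\label{sec1}

Augmented Lagrangian codes such as Algencan \cite{bmbook} reduce a nonlinear program to a sequence of bound-constrained problems, and solve those by taking Newton steps within faces of the box \cite{gencan}. Birgin, Grapiglia, and Marcondes \cite{bgm} found that computing these steps with MINRES, in place of conjugate gradients, improves the resulting active-set method. They close by asking whether the gain persists on augmented Lagrangian subproblems. There is a classical reason to expect Krylov methods to do well there. A large penalty parameter splits the spectrum of the Hessian into two groups and, in the absence of bounds, the rate of convergence does not depend on the distance between the groups \cite{dostal}. This leads to two worst-case questions. Can any method exploit such a spectrum when bounds are present? And how much could be gained from a perfect inner solver, which solved every Newton system at the price of one Hessian-vector product?

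The lower bounds that we know of do not answer these questions. Those for linear systems \cite{nemirovsky,dem} concern matrix-vector products, and one Newton step solves their hard instances. Those for affine constraints \cite{ouyangxu}, matrix games \cite{ks}, and nonconvex constrained problems \cite{barrier} also concern first-order information. Those for proximal and second-order oracles \cite{ws,as} use several unknown functions or nonquadratic ones, whereas here there is a single quadratic and a known box. For interior-point methods there are lower bounds of order $n^{1/3}$ \cite{toddye}, of order $\sqrt{n}$ up to logarithms \cite{dnt}, and exponential ones for data of exponential bit size \cite{agv}. They apply to particular families of path-following or potential-reduction methods.

In this work, a method may choose its linear systems by any rule and do unlimited computation between them, but it learns about the Hessian only from their solutions. For large $n$ and $\kappa$ and for $\epsilon\leq1/256$, we show that deterministic methods need order $\min\{\sqrt{n},\sqrt{\kappa}\log(1/\epsilon)\}$ systems, even when the only eigenvalues are $1$ and $\kappa$ (Theorem~\ref{thm:main}). The better of the accelerated projected gradient and barrier methods matches this bound up to a logarithmic factor. In particular, no deterministic choice of faces, barrier, weights, or path lowers the exponent in the $\sqrt{n}$ of interior-point theory within this model. The same is true for linear feasibility problems (Theorem~\ref{thm:lp}). For randomized methods in sufficiently high dimension, we determine the optimal linear rate exactly (Theorem~\ref{thm:rand}). We do not prove the $\sqrt{n}$ bound for randomized methods.

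The proofs use several known devices. Resisting oracles and chains of hidden vectors are classical \cite{nemirovsky,nesterov}, and Kornowski and Shamir \cite{ks} adapted them to a fixed polyhedral set. We also use volumetric spanners \cite{hk,bmv}, the freezing of coordinates from discrepancy theory \cite{beckfiala}, and the idea of hiding planted vectors in Gaussian noise and truncating a likelihood ratio \cite{sar}. The main new ingredient is a chain in which each link has two branches. Their effects cancel in the linear system chosen by the method. They do not cancel in the constrained problem, because one branch moves toward the bounds and the other moves away from them.

Section~\ref{sec2} defines the oracle and proves the lower bounds. Section~\ref{sec3} compares them with the guarantees of known methods. The last section lists the conclusions and the questions that remain open.

\section{Problem definition and lower bounds}\label{sec2}

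We study the problem
\begin{equation}\label{eq:problem}
\text{Minimize } f(x)=\tfrac12\langle Hx,x\rangle-\langle c,x\rangle\ \text{ subject to } x\in\Omega,
\end{equation}
where $\Omega=\{x\in\R^{n}:\ell\leq x\leq u\}$ and $-\infty\leq\ell_i<u_i\leq+\infty$. The data and the methods satisfy the following assumptions.
\begin{mdframed}
\noindent\textbf{A1.} $H$ is symmetric, $I\preceq H\preceq\kappa I$ with $\kappa>1$, and $0\in\Omega$.\\[0.1cm]
\noindent\textbf{A2.} The method knows $n$, $\kappa$, $c$, and $\Omega$, and accesses $H$ only through oracle calls. In a call, it chooses a matrix $Q$ with $n$ rows and full column rank, a symmetric matrix $M\succeq0$, and a vector $v$, and it receives
\[
s=Q(Q^{T}HQ+M)^{-1}v\qquad\text{and}\qquad Hs.
\]
\end{mdframed}

Taking the single column $Q=x\neq0$, $M=0$, and $v=1$ reveals $Hx$. Thus an evaluation of $f$ and $\nabla f$, or an iteration of MINRES, costs one call. Taking $M=0$ and the canonical vectors of the free variables as the columns of $Q$ gives the exact Newton direction within a face. Taking $Q=I$ and $M$ diagonal gives a regularized Newton step, a proximal step, or an interior-point step. Each right-hand side counts as one call. Methods that inspect the entries of $H$, or of a factorization of it, are outside the model.

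Let $x^{*}$ be the solution of (\ref{eq:problem}) and $f^{*}=f(x^{*})$. An \emph{$\epsilon$-solution} is a point $x\in\Omega$ such that $f(x)-f^{*}\leq\epsilon(f(0)-f^{*})$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_{X}$ for the projection onto $X$, $e_i$ for the $i$th canonical vector, and $\one_{B}=\sum_{i\in B}e_i$. Throughout, $\rho=\kappa-1$.

The symmetric matrices with eigenvalues in $\{1,\kappa\}$ are those of the form $H_{L}=I+\rho P_{L^{\perp}}$, where $L$ is a subspace. The corresponding objective is
\begin{equation}\label{eq:fL}
f_{L}(x)=\tfrac12\|x\|^{2}-\langle c,x\rangle+\tfrac{\rho}{2}\min_{w\in L}\|x-w\|^{2}.
\end{equation}
If $L=\ker A$ and $AA^{T}=I$, the last term is $\frac{\rho}{2}\|Ax\|^{2}$. Hence $f_L$ is the augmented Lagrangian, with zero multipliers and penalty parameter $\rho$, of the problem of projecting $c$ onto $\{x\in\Omega:Ax=0\}$.

\subsection{Deterministic methods}\label{sec21}

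Given a symmetric matrix $W\succ0$ and a vector $h$, there is a unique pair $(w,z)$ such that
\begin{equation}\label{eq:wls}
w\in L,\qquad z\in L^{\perp},\qquad z+Ww=h,
\end{equation}
since these are the optimality conditions for minimizing $\frac12\langle Ww,w\rangle-\langle h,w\rangle$ over $L$. We call the computation of $(w,z)$ a \emph{weighted least-squares solve}. The first lemma reduces every oracle call to this form.

\begin{lemma}\label{lem:reduction}
For each call $(Q,M,v)$ there are $W\succ0$ and $h$, independent of $L$, such that the answer for $H=H_L$ is $s=w+z$ and $H_Ls=w+\kappa z$, where $(w,z)$ solves (\ref{eq:wls}).
\end{lemma}

\begin{proof}
Let $K=Q(\kappa Q^{T}Q+M)^{-1}Q^{T}$, $W=I-\rho K$, and $h=Q(\kappa Q^{T}Q+M)^{-1}v$. Since $0\preceq K\preceq I/\kappa$, we have $W\succeq I/\kappa$. Write $s=Q\zeta$, $w=P_Ls$, and $z=s-w$. As $H_Ls=\kappa s-\rho w$, the system reads $(\kappa Q^{T}Q+M)\zeta=v+\rho Q^{T}w$. Therefore $s=h+\rho Kw$, that is, $z=h-Ww$.
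\end{proof}

The hidden vectors must be orthogonal to everything the method has seen. They must also be almost nonnegative, so that the bounds act on them in a predictable way. The next lemma reconciles the two requirements.

\begin{lemma}\label{lem:spike}
Let $k\leq d$ and $N$ be positive integers, let $R\subseteq\R^n$ be a subspace of dimension at most $d$, and let $U$ be a set of at least $6dN$ indices. Then there are $F\subseteq U$ with $|F|=k$ and a vector $y$ supported on $U$ such that
\[
\one_F+y\perp R,\qquad\|y\|_{\infty}\leq2/N,\qquad\|y\|^{2}\leq3k/N.
\]
\end{lemma}

\begin{proof}
We first show that, if $d'\geq1$, $\dim R'\leq d'$, and $|U'|>2d'N$, then there are $i\in U'$ and $y'$ supported on $U'$ with
\begin{equation}\label{eq:onespike}
e_i+y'\perp R',\qquad\|y'\|_{\infty}\leq1/N,\qquad\|y'\|^{2}\leq1/N.
\end{equation}
We use the exchange argument for volumetric spanners \cite{bmv}. Take a matrix whose columns form a basis of the restriction of $R'$ to $U'$, and let $a_i^{T}$, $i\in U'$, be its rows. Among the sets $B\subseteq U'$ with $2d'$ elements, choose one that maximizes the determinant of $\Sigma=\sum_{j\in B}a_ja_j^{T}$. This determinant is positive. Put $\tau_{ij}=a_i^{T}\Sigma^{-1}a_j$. Since $\sum_{j\in B}\tau_{jj}\leq d'$, some $j\in B$ has $\tau_{jj}\leq1/2$. Exchanging this $j$ for $i\in U'\setminus B$ multiplies the determinant by $(1+\tau_{ii})(1-\tau_{jj})+\tau_{ij}^{2}$. This factor is at most $1$, so $\tau_{ii}\leq1$. Moreover, $a_i=\sum_{j\in B}\tau_{ij}a_j$ and $\sum_{j\in B}\tau_{ij}^{2}=\tau_{ii}$. Thus, for every $i\in U'\setminus B$, the vector $e_i$ can be made orthogonal to $R'$ by adding a correction of norm at most $1$ supported on $B$. (If the restriction of $R'$ is zero, any $B$ has this property.)

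Remove $B$ from $U'$ and repeat, until $N$ disjoint sets have been selected. Take an index $i$ that remains, and let $y'$ be the average of its $N$ corrections. Their supports are disjoint, so (\ref{eq:onespike}) holds.

Now start from $F=\emptyset$ and $y=0$. Suppose that $|F|<k$, $\one_F+y\perp R$, $\|y\|_\infty\leq2/N$, and $\|y\|^2\leq3|F|/N$. The set $U'=\{i\in U\setminus F:|y_i|\leq1/N\}$ omits at most $|F|+3|F|N\leq4(d-1)N$ elements of $U$, so $|U'|>2(d+1)N$. Apply (\ref{eq:onespike}) with $R'=R+\R y$ and $d'=d+1$. Then $\langle y,y'\rangle=-y_i\leq1/N$, which gives $\|y+y'\|^{2}\leq\|y\|^{2}+3/N$. Also $\|y+y'\|_\infty\leq2/N$, because $y'$ is supported on $U'$. Replace $(F,y)$ by $(F\cup\{i\},y+y')$, and continue until $|F|=k$.
\end{proof}

Algorithm 1 answers $T=mk$ weighted least-squares solves while it builds the subspace. It works in $k$ phases of $m$ calls, and each phase has its own coordinates. After call $j$, the subspace built so far is $L_j$, and $\hat q_j$ is a direction along which it can still be extended without changing any answer. We write $\hat L_j=L_j+\R\hat q_j$.

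\begin{mdframed}
\noindent\textbf{Algorithm 1.} Resisting oracle\\[0.2cm]
\noindent\textbf{Step 0.} Given positive integers $m$ and $k$, and $\omega>0$, set $T=mk$, $N=2^{16}m$, and $n_0=70TN$. Given $n\geq5\cdot10^{6}\,T^{2}$, fix pairwise disjoint sets $B_1,\dots,B_k,C_1,\dots,C_k\subseteq\{2,\dots,n\}$ with $|B_r|=n_0$ and $|C_r|=T+1$. Set $L_0=\{0\}$, $\hat q_0=\omega e_1$, and $j:=1$.\\[0.2cm]
\noindent\textbf{Step 1.} Let $r=\lceil j/m\rceil$. If $j=(r-1)m+1$, set $Y:=0$ and $Y':=0$, and choose $\gamma_j>0$. Otherwise, set $\gamma_j=1$.\\[0.2cm]
\noindent\textbf{Step 2.} Receive $(W_j,h_j)$. Let $R_j$ be the span of $z_1,\dots,z_{j-1}$, $h_j$, $W_j\hat L_{j-1}$, $\one_{B_r}$, $Y$, $Y'$, and the vectors $g_i,g_i'$ with $(r-1)m<i<j$.\\[0.2cm]
\noindent\textbf{Step 3.} Choose two disjoint subsets of $\{i\in B_r:|Y_i|\leq1/N,\ |Y_i'|\leq1/N\}$ with $30TN$ elements each. Apply Lemma~\ref{lem:spike} to each of them, with $R=R_j$ and $d=5T$, and normalize the two resulting vectors. Let $g_j$ be one with the smaller value of $\langle W_j\,\cdot,\cdot\rangle$. Let $g_j'$ be the other, multiplied by the factor in $(0,1]$ for which
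\begin{equation}\label{eq:balance}
\langle W_jg_j',g_j'\rangle=\langle W_jg_j,g_j\rangle.
\end{equation}
Writing $g_j=\frac{2\nu}{\sqrt k}(\one_F+y)$ and $g_j'=\frac{2\nu'}{\sqrt k}(\one_{F'}+y')$, set $Y:=Y+\nu y$ and $Y':=Y'+\nu'y'$.\\[0.2cm]
\noindent\textbf{Step 4.} Set $p_j=g_j'-g_j$, $q_j=g_j'+g_j$, and $L_j=L_{j-1}+\R(\hat q_{j-1}+\gamma_jp_j)$. Return the solution $(w_j,z_j)$ of (\ref{eq:wls}) with data $L_j$, $W_j$, and $h_j$.\\[0.2cm]
\noindent\textbf{Step 5.} If $j<rm$, set $\hat q_j=q_j$. Otherwise, choose a unit vector $\xi_r$ supported on $C_r$ and orthogonal to $z_1,\dots,z_j$, and set $\hat q_j=q_j+\omega\xi_r$.\\[0.2cm]
\noindent\textbf{Step 6.} If $j=T$, STOP. Otherwise, set $j:=j+1$ and go to Step 1.
\end{mdframed}

Let $G_r$ and $G_r'$ be the sums over phase $r$ of the vectors $g_j$ and $g_j'$, respectively. Set $\eta=6/(N\sqrt k)$, and note that
\begin{equation}\label{eq:eta}
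\eta^{2}n_0=2520\,m/N\leq1/16.
\end{equation}
The following lemma shows that the negative entries do not accumulate. This is why a dimension of order $T^{2}$ is enough.

\begin{lemma}\label{lem:sums}
Algorithm 1 is well defined. The $2m$ vectors $g_j,g_j'$ of phase $r$ are supported on $B_r$, and they are orthogonal to each other and to $\one_{B_r}$. Moreover, $\|g_j\|=1$, $0<\|g_j'\|\leq1$, and
\begin{equation}\label{eq:sums}
G_r\geq-\eta\one_{B_r},\qquad G_r'\geq-\eta\one_{B_r}.
\end{equation}
\end{lemma}

\begin{proof}
The sets in Step 0 exist because $1+kn_0+k(T+1)\leq(70\cdot2^{16}+3)T^{2}\leq n$. The vector $\xi_r$ exists because $|C_r|>T$. In Step 2, $\dim\hat L_{j-1}\leq j$, so $\dim R_j\leq2j+2m+1\leq5T$.

In Step 3, $\|\one_F+y\|\geq\sqrt k-\sqrt{3k/N}\geq\sqrt k/2$, so $\nu\in(0,1]$. Since $Y\in R_j$ and $|Y_i|\leq1/N$ on $F$, we have $\langle Y,y\rangle=-\langle Y,\one_F\rangle\leq k/N$. Hence each update increases $\|Y\|^{2}$ by at most $5k/N$, and $\|Y\|^{2}\leq5T/N$ throughout the phase. It follows that at most $5TN$ indices have $|Y_i|>1/N$. The same holds for $Y'$. Thus at least $60TN$ indices are always available in Step 3.

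An entry of $Y$ changes only while its absolute value is at most $1/N$, and then it changes by at most $2/N$. Therefore $\|Y\|_\infty\leq3/N$ and, at the end of the phase, $G_r\geq2Y/\sqrt k\geq-\eta\one_{B_r}$. The argument for $G'_r$ is the same. Finally, $g_j$ and $g_j'$ have disjoint supports, and the other orthogonality relations follow from the definition of $R_j$.
\end{proof}

Next we verify that later extensions of the subspace do not contradict earlier answers. Condition (\ref{eq:balance}) is what stops a linear system from reaching beyond the current link.

\begin{lemma}\label{lem:consistent}
For $1\leq i\leq j\leq T$, we have $w_i\in L_j$ and $z_i\perp\hat L_j$. In particular, all the answers of Algorithm 1 are correct both for $L=L_T$ and for $L=\hat L_T$.
\end{lemma}

\begin{proof}
The subspaces $L_j$ are increasing, so $w_i\in L_j$. For the claim on $z_i$, we use induction on $j$. The space $\hat L_j$ lies in the span of $\hat L_{j-1}$, $g_j$, $g_j'$, and, if $j=rm$, $\xi_r$. All of these are orthogonal to $z_i$ when $i<j$.

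For $i=j$, we have $z_j\perp L_j$ by (\ref{eq:wls}), and $z_j\perp\xi_r$ if $j=rm$. It remains to show that $z_j\perp q_j$. We have $z_j=h_j-W_jw_j$ with $w_j\in\hat L_{j-1}+\R p_j$, so $z_j\in R_j+\R W_jp_j$. Now $q_j\perp R_j$ by construction and, by (\ref{eq:balance}),
\[
\langle q_j,W_jp_j\rangle=\langle W_jg_j',g_j'\rangle-\langle W_jg_j,g_j\rangle=0.\qedhere
\]
\end{proof}

We now specify the data that the method knows. Suppose that $\rho\geq1024m^{2}$, and let
\begin{equation}\label{eq:data}
\omega=\sqrt{2m\kappa/\rho},\qquad c=\omega e_1,\qquad\tau_r=4\cdot16^{-r},\qquad\ell_i=-2\eta\tau_r\ \text{ for } i\in B_r.
\end{equation}
All the other bounds are infinite. For $r=0,\dots,k$, define
\[
\phi_r(t)=\min\left\{\tfrac12\|x\|^{2}-\langle c,x\rangle+\tfrac{\rho}{2}\|x-w\|^{2}:x\in\Omega,\ w\in L_{rm}+t\hat q_{rm}\right\}.
\]
This function is determined by the first $r$ phases. A direct computation gives $\phi_0(t)=m(t-1)^{2}-\omega^{2}/2$. For $r\geq1$, the coordinates in $C_r$ contribute exactly $\rho\omega^{2}t^{2}/(2\kappa)=mt^{2}$, and the remaining ones contribute a convex function of $t$. Hence each $\phi_r$ has a unique minimizer $t_r^{*}$ and, with $\phi_r^{*}=\phi_r(t_r^{*})$,
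\begin{equation}\label{eq:strong}
\phi_r(t)\geq\phi_r^{*}+m(t-t_r^{*})^{2}.
\end{equation}
At the start of phase $r$, we choose $\gamma_j=\tau_r/t_{r-1}^{*}$ in Step 1. The next lemma shows that this choice is admissible. It also shows that the influence of the linear term decays by at most a constant factor over a whole phase.

\begin{lemma}\label{lem:energy}
Suppose that $\rho\geq1024m^{2}$ and that the data are given by (\ref{eq:data}). Then $t_r^{*}\geq16^{-r}$ for $r=0,\dots,k$. Moreover, for $r\geq1$,
\begin{equation}\label{eq:gap}
\phi_r(t)\geq\phi_r(\tau_r)+m\tau_r^{2}\qquad\text{for all } t\leq\tau_r/4.
\end{equation}
\end{lemma}

\begin{proof}
We have $t_0^{*}=1$. Assume that $t_{r-1}^{*}\geq16^{-(r-1)}$, and write $\tau=\tau_r$ and $\gamma=\tau/t_{r-1}^{*}\in(0,1/4]$. Number the vectors of phase $r$ from $1$ to $m$. Since the phases use disjoint coordinates,
\begin{equation}\label{eq:recursion}
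\phi_r(t)=mt^{2}+\min\left\{\phi_{r-1}(t_1/\gamma)+\tfrac12\|x\|^{2}+\tfrac{\rho}{2}\|x-w\|^{2}\right\}.
\end{equation}
Here the minimum is over $t_1,\dots,t_m\in\R$ and over the vectors $x\geq-2\eta\tau\one_{B_r}$ supported on $B_r$, and
\[
w=\sum_{j=1}^{m}(t_jp_j+t_{j+1}q_j)=\sum_{j=1}^{m}\left[(t_{j+1}-t_j)g_j+(t_{j+1}+t_j)g_j'\right],\qquad t_{m+1}=t.
\]
If all the $t_j$ equal $\tau$, then $w=2\tau G_r'$, and $x=w$ is feasible by (\ref{eq:sums}). Since $\|G_r'\|^{2}\leq m$, we obtain
\begin{equation}\label{eq:upper}
\phi_r(\tau)\leq\phi_{r-1}^{*}+3m\tau^{2}.
\end{equation}
Now let $t\leq\tau/4$, and consider any feasible choice in (\ref{eq:recursion}).\\[0.2cm]
\noindent\textbf{Case 1:} $t_1\leq\tau/2$. By (\ref{eq:strong}),
\[
\phi_{r-1}(t_1/\gamma)\geq\phi_{r-1}^{*}+m(t_1-\tau)^{2}/\gamma^{2}\geq\phi_{r-1}^{*}+4m\tau^{2}.
\]
\noindent\textbf{Case 2:} $t_1>\tau/2$. Let $\lambda=G_r+\eta\one_{B_r}$. By Lemma~\ref{lem:sums} and (\ref{eq:eta}),
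\[
\lambda\geq0,\qquad\langle\lambda,\one_{B_r}\rangle=\eta n_0,\qquad\|\lambda\|^{2}=m+\eta^{2}n_0\leq2m,\qquad\langle\lambda,w\rangle=t-t_1\leq-\tau/4.
\]
In addition, $\langle\lambda,x\rangle\geq-2\eta^{2}n_0\tau\geq-\tau/8$. Thus $\langle\lambda,x-w\rangle\geq\tau/8$, and
\[
\tfrac{\rho}{2}\|x-w\|^{2}\geq\rho\tau^{2}/(256m)\geq4m\tau^{2}.
\]
In both cases, the expression in (\ref{eq:recursion}) is at least $\phi_{r-1}^{*}+4m\tau^{2}$. Together with (\ref{eq:upper}), this proves (\ref{eq:gap}). It follows that $t_r^{*}>\tau/4=16^{-r}$.
\end{proof}

These lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C>0$ with the following property. Let $n\geq5\cdot10^{6}$, $\kappa\geq1025$, and $0<\epsilon\leq1/256$. Then there are $c\in\R^n$ and a box $\Omega\ni0$ such that every deterministic method that satisfies A2, and returns an $\epsilon$-solution of (\ref{eq:problem}) for all symmetric $H$ with eigenvalues in $\{1,\kappa\}$, makes at least
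\[
C\min\left\{\sqrt n,\ \sqrt\kappa\,\log(1/\epsilon)\right\}
\]
oracle calls for some such $H$.
\end{theorem}

\begin{proof}
The integers $T_0=\lfloor\sqrt{n/(5\cdot10^{6})}\rfloor$, $m_0=\lfloor\sqrt\rho/32\rfloor$, and $k_0=\lfloor\log_{256}(1/\epsilon)\rfloor$ are positive. Put $m=\min\{T_0,m_0\}$, $k=\min\{\lfloor T_0/m\rfloor,k_0\}$, and $T=mk$. Then $T_0\geq T\geq\min\{T_0/2,m_0k_0\}$. It therefore suffices to show that $T-1$ calls are not enough for the data (\ref{eq:data}).

Consider a method that makes at most $T-1$ calls. Adding useless calls if necessary, assume that it makes exactly $T-1$. Answer them using Lemma~\ref{lem:reduction} and Algorithm 1, and let $x\in\Omega$ be the output. As call number $T$, submit the one that computes $Hx$, or any call if $x=0$. Let $L=\hat L_T$ and $H=H_L$.

By Lemma~\ref{lem:consistent}, the method outputs $x$ when applied to this $H$. The same lemma, applied to the last call, gives $H_Lx=H_{L_T}x$. By (\ref{eq:fL}), the minimum of $f_{L_T}$ over $\Omega$ is $\phi_k(0)$, and that of $f=f_L$ is $f^{*}=\phi_k^{*}$. Hence, by (\ref{eq:gap}),
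\[
f(x)-f^{*}=f_{L_T}(x)-\phi_k^{*}\geq\phi_k(0)-\phi_k^{*}\geq m\tau_k^{2}=16m\cdot256^{-k}\geq16m\epsilon.
\]
On the other hand, $f(0)-f^{*}\leq\|c\|^{2}/2=m\kappa/\rho\leq2m$. Thus $x$ is not an $\epsilon$-solution.
\end{proof}

\begin{remark}
The infinite bounds play no essential role. Since $\|x^{*}\|\leq\|c\|=\omega$, the box may be intersected with $[-\omega,\omega]^{n}$.

The theorem also covers the stopping test of \cite{bgm}, which uses $\nabla_\Omega f(x)=x-x^{+}$ with $x^{+}=P_\Omega(x-\nabla f(x))$. The vector $(I-H)(x-x^{+})$ is the sum of $\nabla f(x^{+})$ and a normal vector to $\Omega$ at $x^{+}$, so $f(x^{+})-f^{*}\leq\kappa^{2}\|\nabla_\Omega f(x)\|^{2}/2$. Evaluating $f$ at $P_\Omega(c)/\kappa$ gives $f(0)-f^{*}\geq\|\nabla_\Omega f(0)\|^{2}/(2\kappa)$. Thus, if $\epsilon\leq\kappa^{-3}$ and $\|\nabla_\Omega f(x)\|\leq\epsilon\|\nabla_\Omega f(0)\|$, one more call produces the $\epsilon$-solution $x^{+}$.
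\end{remark}

With $L=\ker A$ and $W$ diagonal, (\ref{eq:wls}) is the Newton system of primal-dual interior-point methods for linear programming. A single phase of Algorithm 1 gives a lower bound in that setting too.

\begin{theorem}\label{thm:lp}
Let $T\geq1$ and $n\geq5\cdot10^{6}\,T^{2}$. There is $b\in[-3,3]^{n}$ such that no deterministic method that accesses a subspace $L$ of dimension $T+1$ only through $T$ solves of the form (\ref{eq:wls}) can always distinguish between the following cases:
\begin{itemize}
\item[(a)] $b+L$ contains a point whose entries all lie in $[1/n,n]$;
\item[(b)] every point of $b+L$ has an entry smaller than $-1/n$.
\end{itemize}
\end{theorem}

\begin{proof}
Run Algorithm 1 with $k=1$, $m=T$, and $\omega=\gamma_1=1$. Let $b_1=-1$, $b_i=5\eta$ for $i\in B_1$, and $b_i=3$ otherwise. The subspaces $\hat L_T$ and $L'=L_T+\R\xi_1$ both have dimension $T+1$. By Lemma~\ref{lem:consistent} and Step 5, the answers are correct for both.

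The sum of the generators of $\hat L_T$ is $e_1+2G_1'+\xi_1$. By Lemma~\ref{lem:sums}, the entries of $b+2(e_1+2G_1'+\xi_1)$ lie between $\eta\geq1/n$ and $5+4\sqrt T\leq n$. Thus $\hat L_T$ satisfies (a).

The vector $\lambda=e_1+G_1+\eta\one_{B_1}$ is nonnegative. It is orthogonal to the generators $e_1+p_1$, $q_{j-1}+p_j$, and $\xi_1$ of $L'$. Hence every $x\in b+L'$ has $\langle\lambda,x\rangle=-1+5\eta^{2}n_0\leq-11/16$. Since $\|\lambda\|_1=1+\eta n_0=1+420T\leq n/2$, the subspace $L'$ satisfies (b).
\end{proof}

\subsection{Randomized methods}\label{sec22}

Against a randomized method, the instance must be drawn in advance, and exact orthogonality is no longer available. We use a random version of the chain, in which (\ref{eq:balance}) holds approximately, and mask the errors with a small Gaussian matrix. In this subsection, a deterministic method is a collection of Borel rules, extended arbitrarily so that it makes exactly $T$ calls on every $H\succ0$. A randomized method is one whose rules also depend, measurably, on an independent random seed.

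Unlike in a matrix-vector product, the vector $s$ returned by a call depends on all of $H$. Conditioning on the answers therefore does not preserve Gaussian distributions. The following inequality takes the place of that property.

\begin{lemma}\label{lem:volume}
Fix a deterministic method, an integer $j\leq T$, and a symmetric $\Gamma\succeq0$. For $H\succ0$, let $P(H)$ be the projector onto the orthogonal complement of the first $j$ answers $s_1,\dots,s_j$, and let $\Theta(H)=H+P(H)\Gamma P(H)$. Then $H$ and $\Theta(H)$ give the same first $j$ calls and answers. Moreover, for every Borel function $\varphi\geq0$,
\[
\int_{H\succ0}\varphi(\Theta(H))\,dH\leq\int_{H\succ0}\varphi(H)\,dH,
\]
where $dH$ is the Lebesgue measure on symmetric matrices.
\end{lemma}

\begin{proof}
The first assertion holds because $\Theta(H)s_i=Hs_i$ for $i\leq j$. For the second, fix possible answers to the first $i\leq j$ calls. Let $S$ be the span of $s_1,\dots,s_i$, and let $\mathcal A$ be the set of matrices $H\succ0$ that give these answers. It consists of the positive definite matrices with a prescribed action on $S$. Thus it is open in an affine space with direction $\mathcal D=\{E=E^{T}:ES=\{0\}\}$. We show by backward induction on $i$ that
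\begin{equation}\label{eq:fiber}
\int_{\mathcal A}\varphi(\Theta(H))D(H)\,dH\leq\int_{\mathcal A}\varphi(H)D(H)\,dH
\end{equation}
for every continuous $D>0$ on $\mathcal A$ that is nondecreasing with respect to $\preceq$. Here $dH$ is the Lebesgue measure of the affine space. The lemma is the case $i=0$, $D=1$.

If $i=j$, then $\Theta$ is a translation that maps $\mathcal A$ into itself, and $D(H)\leq D(\Theta(H))$. This gives (\ref{eq:fiber}).

Let $i<j$, and let $(Q,M,v)$ be the next call. If its answer $s$ lies in $S$ for one matrix in $\mathcal A$, then the answer is the same for all of them, and the induction hypothesis applies directly. Otherwise, consider the smooth map $\Psi(H)=(s,Hs)$ on $\mathcal A$. Define
\[
\mathcal T=\{(Q\zeta,y):Q^{T}y+M\zeta=0\},\qquad\Lambda_H:\mathcal T\to\R^{n},\quad\Lambda_H(Q\zeta,y)=y-HQ\zeta.
\]
The space $\mathcal T$ has dimension $n$, with coordinates $\zeta$ and $P_{\ker Q^{T}}y$. Since $Q^{T}\Lambda_H(Q\zeta,y)=-(Q^{T}HQ+M)\zeta$, the map $\Lambda_H$ is block triangular. Its determinant is a nonzero constant times $\det(Q^{T}HQ+M)$.

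The map $P_S\Lambda_H$ is the same for all $H\in\mathcal A$. Let $\mathcal T_0$ be its kernel. Then $\Lambda_H$ restricts to an isomorphism from $\mathcal T_0$ onto $S^{\perp}$, whose determinant is again a constant times $\det(Q^{T}HQ+M)$. The difference of any two values of $\Psi$ lies in $\mathcal T_0$, so $\Psi$ maps $\mathcal A$ into a translate of $\mathcal T_0$. Differentiating the identity $y=Hs$, where $(s,y)=\Psi(H)$, gives
\[
\Lambda_H\big(\Psi'(H)[E]\big)=Es\qquad\text{for } E\in\mathcal D.
\]
As $s\notin S$, the map $E\mapsto Es$ sends $\mathcal D$ onto $S^{\perp}$, and it depends only on $s$. Hence $\Psi$ is a submersion with normal Jacobian $\chi(s)/\det(Q^{T}HQ+M)$, for some positive function $\chi$. By the coarea formula, every Borel $\psi\geq0$ satisfies
\[
\int_{\mathcal A}\psi(H)D(H)\,dH=\int_{\Psi(\mathcal A)}\frac{1}{\chi(s)}\int_{\Psi^{-1}(s,y)}\psi(H)D(H)\det(Q^{T}HQ+M)\,dH\,d(s,y).
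\]
The sets $\Psi^{-1}(s,y)$ are the sets $\mathcal A$ for $i+1$ calls. The weight $D(H)\det(Q^{T}HQ+M)$ is again continuous, positive, and nondecreasing. Apply this formula to $\psi=\varphi\circ\Theta$ and to $\psi=\varphi$, and compare the inner integrals by the induction hypothesis. This proves (\ref{eq:fiber}).
\end{proof}

We now define the random instance, reusing the symbols of Section~\ref{sec21} for the analogous objects. Fix integers $J\geq T+2$, $N\geq3$, and $k\geq1$, and a number $\sigma\in(0,\rho/6)$. Split $n=(J+1)kN$ coordinates into blocks $B_0,\dots,B_J$, each made of $k$ groups of $N$ coordinates. In every group, select an ordered pair $(i,i')$ of distinct indices. The pairs in $B_0$ are fixed. The others are uniform and independent, and we denote their collection by $V$. With sums taken over the groups of $B_r$, let
\[
g_r=\frac{1}{\sqrt k}\sum e_i,\quad g_r'=\frac{1}{\sqrt k}\sum e_{i'},\quad p_r=g_r'-g_r,\quad\bar q_r=g_r'+g_r,\quad q_r=\bar q_r-\frac{2}{N\sqrt k}\one_{B_r}.
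\]
For $r=1,\dots,J$, put $a_r=(q_{r-1}+p_r)/2$ and $\bar a_r=(\bar q_{r-1}+p_r)/2$. The $\bar a_r$ are orthonormal, and the $a_r$ are orthogonal with norms at most $1$. The differences $a_r-\bar a_r$ have disjoint supports and norm $N^{-1/2}$.

Let $Z$ be a symmetric random matrix, independent of $V$, with density proportional to $\exp(-n\|Z\|_F^{2}/4)$. It is well known that $\Prob(\|Z\|\leq3)\to1$ as $n\to\infty$ \cite{agz}. With $\rho'=\rho-6\sigma$, define
\begin{equation}\label{eq:random}
H_j=(\kappa-3\sigma)I-\rho'\sum_{r=1}^{j}a_ra_r^{T},\qquad H=H_J+\sigma Z,\qquad c=\frac{\kappa+\sqrt\kappa}{2}\,p_0,\qquad\Omega=\R^{n}_{+}.
\end{equation}
Finally, let
\[
\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\vartheta=6\sigma+\frac{2\kappa}{\sqrt N},\qquad\bar x=\sum_{r=0}^{J}\theta^{r}g_r',\qquad\bar\lambda=\sqrt\kappa\sum_{r=0}^{J}\theta^{r}g_r.
\]
The next lemma shows that $\bar x$ and $\bar\lambda$ approximate the solution and its multipliers.

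\begin{lemma}\label{lem:solution}
Suppose that $\|Z\|\leq3$. Then A1 holds, and every eigenvalue of $H$ is within $\vartheta$ of $1$ or $\kappa$. Moreover, with $\beta=\kappa\theta^{J}+\vartheta\|\bar x\|$,
\[
\|x^{*}-\bar x\|\leq\beta\qquad\text{and}\qquad\|\nabla f(x^{*})-\bar\lambda\|\leq(\kappa+1)\beta.
\]
\end{lemma}

\begin{proof}
Since $(1+3\sigma)I\preceq H_J\preceq(\kappa-3\sigma)I$, A1 holds. Let $\bar H=\kappa I-\rho\sum_r\bar a_r\bar a_r^{T}$, whose eigenvalues are $1$ and $\kappa$. As $\|\sum_r(a_ra_r^{T}-\bar a_r\bar a_r^{T})\|\leq2N^{-1/2}$, we have $\|H-\bar H\|\leq\vartheta$. This proves the claim about the eigenvalues.

The vectors $p_0$, $\bar q_J$, and $\bar a_r'=(\bar q_{r-1}-p_r)/2$ are eigenvectors of $\bar H$ with eigenvalue $\kappa$, and
\begin{align*}
2\bar x&=p_0+\theta^{J}\bar q_J+\sum_{r=1}^{J}\theta^{r-1}\left[(1+\theta)\bar a_r+(1-\theta)\bar a_r'\right],\\
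2\bar\lambda/\sqrt\kappa&=-p_0+\theta^{J}\bar q_J+\sum_{r=1}^{J}\theta^{r-1}\left[(1-\theta)\bar a_r+(1+\theta)\bar a_r'\right].
\end{align*}
Using $1+\theta=\sqrt\kappa(1-\theta)$, we get $\bar H\bar x-c-\bar\lambda=\frac12(\kappa-\sqrt\kappa)\theta^{J}\bar q_J$. Hence $e=H\bar x-c-\bar\lambda$ has norm at most $\beta$. The vectors $\bar x$ and $\bar\lambda$ are nonnegative and have disjoint supports, so $\bar x$ solves (\ref{eq:problem}) with $c$ replaced by $c+e$. Since $H\succeq I$, it follows that $\|x^{*}-\bar x\|\leq\|e\|$. The last bound follows from $\nabla f(x^{*})-\bar\lambda=H(x^{*}-\bar x)+e$.
\end{proof}

In the next two lemmas, $\kappa,T,J,N,\sigma$ are fixed and $k\to\infty$, with an arbitrary deterministic method for each $k$. Let $P_j$ be the projector onto the orthogonal complement of the first $j$ answers for the matrix $H$ in (\ref{eq:random}). Define
\[
\mu_j=\max_{r>j}\|(I-P_j)a_r\|,\qquad\Gamma_j=\rho'\sum_{r>j}a_ra_r^{T},\qquad H_j'=H+P_j\Gamma_jP_j,\qquad\tilde H_j=H_j+\sigma Z.
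\]
When $H$ is not positive definite, an event of vanishing probability, $P_j$ is defined arbitrarily. The matrix $H_j'$ gives the same first $j$ answers as $H$, while $\tilde H_j$ is independent of the pairs in $B_{j+1},\dots,B_J$. The following lemma transfers estimates from $\tilde H_j$ to $H'_j$.

\begin{lemma}\label{lem:transfer}
Let $j\leq T$, and suppose that $\mu_j\to0$ in probability. Let $\mathcal E_k$ be Borel sets of pairs $(V,X)$ with $X\succ0$. If $\Prob((V,\tilde H_j)\in\mathcal E_k)=\mathcal O(e^{-\alpha n})$ for some $\alpha>0$, then $\Prob((V,H_j')\in\mathcal E_k)\to0$.
\end{lemma}

\begin{proof}
We have $H_j'=H_j+\sigma Z'$ with $Z'=Z-(\Gamma_j-P_j\Gamma_jP_j)/\sigma$. The nuclear norm of $Z'-Z$ is at most $2\kappa J\mu_j/\sigma$. Fix $\gamma=\min\{1,\alpha/4\}$, and let $\mathcal G$ be the event that $\|Z\|\leq3$ and $2\kappa J\mu_j/\sigma\leq\gamma$. Then $\Prob(\mathcal G)\to1$. On $\mathcal G$, we have $H\succ0$, $\|Z'\|\leq4$, and
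\[
\|Z'\|_F^{2}-\|Z\|_F^{2}=\langle Z'+Z,Z'-Z\rangle\leq7\gamma.
\]
Condition on $V$, and let $\pi$ and $\tilde\pi$ be the densities of $H$ and $\tilde H_j$. The last inequality gives $\pi(H)\leq e^{2\gamma n}\tilde\pi(H_j')$ on $\mathcal G$. Apply Lemma~\ref{lem:volume} with $\Gamma=\Gamma_j$, and with $\varphi(X)$ equal to $\tilde\pi(X)$ if $(V,X)\in\mathcal E_k$ and to $0$ otherwise. After averaging over $V$, we obtain
\[
\Prob\big(\mathcal G\text{ and }(V,H_j')\in\mathcal E_k\big)\leq e^{2\gamma n}\,\Prob\big((V,\tilde H_j)\in\mathcal E_k\big)=\mathcal O(e^{-\alpha n/2}).\qedhere
\]
\end{proof}

With this tool, we can show that each call uncovers at most one link of the chain.

\begin{lemma}\label{lem:hidden}
For $j=0,\dots,T$, we have $\mu_j\to0$ in probability. Moreover, let $x$ be the output of the method and let $y=\sum_{r>T}\theta^{r}(p_r+q_r)/2$. Then $\Prob(|\langle x,y\rangle|>\gamma\|x\|)\to0$ for every $\gamma>0$.
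\end{lemma}

\begin{proof}
Let $r\geq1$, $\gamma>0$, and let $b$ be a fixed vector. Then $\langle q_r,b\rangle$ is a sum of $k$ independent centered terms, one for each group. Each term ranges over an interval of length at most $2\sqrt{2/k}$ times the norm of the restriction of $b$ to that group. The same is true of $\langle p_r,b\rangle$ conditionally on $q_r$, because $q_r$ determines only the unordered pairs. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
\Prob\big(|\langle q_r,b\rangle|>\gamma\|b\|\big)\leq2e^{-\gamma^{2}k/4},\qquad\Prob\big(|\langle p_r,b\rangle|>\gamma\|b\|\ \big|\ q_r\big)\leq2e^{-\gamma^{2}k/4}.
\end{equation}
These bounds are exponentially small in $n$, since $n/k$ is fixed.

We have $\mu_0=0$. Suppose that $j<T$ and $\mu_j\to0$ in probability. Write $P=P_j$, and let $(Q,M,v)$ be call number $j+1$. Both are the same for $H$ and for $H_j'$. Let $s$ and $s'$ be the answers to this call for $H$ and $H_j'$, and let $K=PQ(Q^{T}H_j'Q+M)^{-1}Q^{T}P$. Note that $Ps'$ and $K$ are functions of $H_j'$ alone. We claim that, for each fixed $\gamma>0$, with probability tending to one,
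\begin{equation}\label{eq:small}
|\langle a_r,Ps'\rangle|\leq\gamma\|Ps'\|\quad\text{and}\quad|\langle a_r,Ka_{j+1}\rangle|\leq\gamma\|K\|\qquad\text{for all } r\geq j+2.
\end{equation}
By Lemma~\ref{lem:transfer}, it suffices to check that (\ref{eq:small}) fails with exponentially small probability when $Ps'$ and $K$ are computed from $\tilde H_j\succ0$. Condition on $Z$ and on the pairs in $B_0,\dots,B_j$. This fixes $Ps'$, $K$, and $q_j$, while $a_r$ depends only on later blocks. Thus (\ref{eq:hoeffding}) controls $\langle a_r,Ps'\rangle$ and $\langle a_r,Kq_j\rangle$. For the remaining term $\langle Ka_r,p_{j+1}\rangle$, condition also on $q_{j+1}$ and on the pairs in $B_{j+2},\dots,B_J$. This fixes $a_r$, and the second bound in (\ref{eq:hoeffding}) applies. The claim follows.

Assume (\ref{eq:small}) and $\|Z\|\leq3$. Then $H_j'\succeq H\succeq I$ and $\|K\|\leq1$. Let $A=[a_{j+1}\ \cdots\ a_J]$ and $\zeta=A^{T}Ps$. From $H=H_j'-\rho'PAA^{T}P$, we get $Ps=Ps'+\rho'KA\zeta$. Consequently,
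\[
\|Ps'\|\leq\kappa\|Ps\|\qquad\text{and}\qquad\Sigma\zeta=A^{T}Ps',\quad\text{where }\Sigma=I-\rho'A^{T}KA.
\]
By the Woodbury formula, $\Sigma^{-1}=I+\rho'A^{T}PQ(Q^{T}HQ+M)^{-1}Q^{T}PA$, so $\Sigma\succeq I/\kappa$. Split $\zeta$ into its first entry $\zeta_1$ and the rest $\zeta_2$, and split $\Sigma$ accordingly. Then $\Sigma_{22}\succeq I/\kappa$, $|\zeta_1|\leq\|Ps\|$, and $\Sigma_{22}\zeta_2=(A^{T}Ps')_2-\Sigma_{21}\zeta_1$. By (\ref{eq:small}), every entry of the right-hand side is at most $2\kappa\gamma\|Ps\|$ in absolute value. Hence $\|\zeta_2\|\leq2\kappa^{2}\sqrt J\gamma\|Ps\|$.

The call adds only the direction $Ps$ to the span of the answers. Therefore $\mu_{j+1}\leq\mu_j+2\kappa^{2}\sqrt J\gamma$. Since $\gamma$ is arbitrary, $\mu_{j+1}\to0$ in probability.

Finally, the method has the same output on $H$ and on $H_T'$, and its output on $\tilde H_T$ is independent of $y$. The last assertion thus follows from (\ref{eq:hoeffding}) and Lemma~\ref{lem:transfer} with $j=T$.
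\end{proof}

We measure the error against the size of the primal-dual solution,
\[
R^{*}=\|x^{*}-\nabla f(x^{*})/\sqrt\kappa\|.
\]
When $\Omega=\R^{n}_{+}$, complementarity gives $R^{*}\geq\|x^{*}\|$. The next theorem therefore also holds with $\|x^{*}\|$ in place of $R^{*}$.

\begin{theorem}\label{thm:rand}
For every $\kappa>1$, integer $T\geq0$, and $\delta\in(0,1)$, there is a dimension $n$ with the following property. For every randomized method that satisfies A2 and makes at most $T$ calls, there is a problem (\ref{eq:problem}) satisfying A1, with $\Omega=\R^{n}_{+}$, $R^{*}>0$, and all eigenvalues of $H$ within $\delta$ of $1$ or $\kappa$, on which the output $x$ satisfies
\begin{equation}\label{eq:rate}
\|x-x^{*}\|\geq\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{T+1}R^{*}
\end{equation}
with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
First consider deterministic methods applied to the instance (\ref{eq:random}). Let $\bar y=\sum_{r>T}\theta^{r}g_r'$, whose norm does not depend on $k$. We have $\|y-\bar y\|=\|\bar y\|/\sqrt N$. By Lemma~\ref{lem:hidden}, with probability tending to one, $\|Z\|\leq3$ and $\langle x,\bar y\rangle\leq\vartheta\|x\|\|\bar y\|$. Since $\langle\bar x,\bar y\rangle=\|\bar y\|^{2}$, this implies $\|x-\bar x\|\geq\|\bar y\|-\vartheta(\|\bar x\|+\|x-\bar x\|)$. Lemma~\ref{lem:solution} then gives
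\[
\|x-x^{*}\|\geq\frac{\|\bar y\|-\vartheta\|\bar x\|}{1+\vartheta}-\beta\qquad\text{and}\qquad\left|R^{*}-\sqrt2\,\|\bar x\|\right|\leq(\kappa+2)\beta.
\]
None of the quantities $\|\bar x\|$, $\|\bar y\|$, $\vartheta$, and $\beta$ depends on $k$. As $J,N\to\infty$ and $\sigma\to0$, we have $\vartheta,\beta\to0$, $\|\bar x\|\to(1-\theta^{2})^{-1/2}$, and $\|\bar y\|/\|\bar x\|\to\theta^{T+1}$. Because $1/\sqrt2>1/2$, we can fix $J$, $N$, and $\sigma$ so that $\vartheta\leq\delta$ and the two inequalities imply $R^{*}>0$ and (\ref{eq:rate}).

The sequence of deterministic methods in Lemma~\ref{lem:hidden} is arbitrary. Hence there is a single $k$ for which, conditionally on $\|Z\|\leq3$, inequality (\ref{eq:rate}) has probability at least $1-\delta$ for every deterministic method. Averaging over the seed gives the same bound for a randomized method. By Fubini's theorem, the bound then holds for some fixed instance with $\|Z\|\leq3$.
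\end{proof}

\section{Comparison with known methods}\label{sec3}

This section verifies that standard methods come close to the lower bounds. The methods are not new, and we only express their guarantees in the model A1--A2.

\subsection{Accelerated projected gradient}\label{sec31}

The accelerated projected gradient method for strongly convex problems makes one call per iteration. Started at the origin, it produces feasible points with
\[
f(x^{j})-f^{*}\leq(1-1/\sqrt\kappa)^{j}\left(f(0)-f^{*}+\tfrac12\|x^{*}\|^{2}\right);
\]
see \cite[Chap.~10]{beck}. Since $\frac12\|x^{*}\|^{2}\leq f(0)-f^{*}$, it finds an $\epsilon$-solution in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ calls. This matches Theorem~\ref{thm:main} up to a constant when $n\geq\kappa\log^{2}(1/\epsilon)$.

\subsection{Short-step barrier method}\label{sec32}

Let $\Delta=-\min_{x\in\Omega}\{\frac12\|x\|^{2}-\langle c,x\rangle\}$, which can be computed without any call. By A1, $\Delta/\kappa\leq f(0)-f^{*}\leq\Delta$ and $\|x^{*}\|^{2}\leq2\Delta$. If $\Delta=0$, the origin is optimal. Otherwise, intersect $\Omega$ with $[-\sqrt{2\Delta},\sqrt{2\Delta}]^{n}$, and let $\Phi$ be the logarithmic barrier of the resulting $2n$ bounds.

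The function $tf+\Phi$ is self-concordant. Denote its minimizer by $x_t$ and its Newton decrement at $x$ by $\lambda_t(x)$. We use the following standard facts \cite[Chap.~4]{nesterov}. The dual local norm of $\nabla\Phi$ is at most $\sqrt{2n}$, and $f(x_t)-f^{*}\leq2n/t$. If $\lambda=\lambda_t(x)<1$, then $x-x_t$ has local norm at most $\lambda/(1-\lambda)$, and a Newton step gives an interior point with decrement at most $\lambda^{2}/(1-\lambda)^{2}$.

Start with $t_0=1/(20\kappa\sqrt n\Delta)$ at the minimizer $x^{0}$ of the separable function $\Phi(x)-t_0\langle c,x\rangle$. As $\nabla^{2}\Phi\succeq I/(2\Delta)$, we have $\lambda_{t_0}(x^{0})\leq\sqrt{2\Delta}\,t_0\|Hx^{0}\|\leq1/10$. With $\alpha=1/(10\sqrt{2n})$, we also have $\lambda_{(1+\alpha)t}(x)\leq(1+\alpha)\lambda_t(x)+\alpha\sqrt{2n}$. Therefore, multiplying $t$ by $1+\alpha$ and taking one Newton step preserves $\lambda_t(x)\leq1/10$. Each such iteration costs two calls. At every iterate,
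\[
f(x)-f^{*}\leq\frac{2n}{t}+\langle\nabla f(x),x-x_t\rangle\leq\frac{2n}{t}+\frac{1/10+\sqrt{2n}}{9t}\leq\frac{3n}{t}.
\]
An $\epsilon$-solution is reached once $t\geq3n\kappa/(\epsilon\Delta)$, which takes $\mathcal O(\sqrt n\log(n\kappa/\epsilon))$ calls. This matches Theorem~\ref{thm:main} up to the logarithm when $n\leq\kappa\log^{2}(1/\epsilon)$.

The same method nearly matches Theorem~\ref{thm:lp}. With $\rho=4n^{5}$, the minimum of $\frac12\|x\|^{2}+\frac\rho2\dist(x,b+L)^{2}$ over $x\geq0$ is at most $n^{3}/2$ in case (a) and at least $2n^{3}$ in case (b). The value at the origin is at most $18n^{6}$. Up to an additive constant, this function is $f_L$ with $c=\rho P_{L^{\perp}}b$, and $c$ is obtained from one solve. Taking $\epsilon=1/(18n^{3})$ and using Lemma~\ref{lem:reduction}, the two cases are distinguished with $\mathcal O(\sqrt n\log n)$ solves.

\subsection{Peaceman--Rachford splitting}\label{sec33}

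Starting from $w^{0}=0$, let
\[
x^{j}=P_\Omega(w^{j}),\qquad y^{j}=2x^{j}-w^{j},\qquad w^{j+1}=2(H+\sqrt\kappa I)^{-1}(c+\sqrt\kappa\,y^{j})-y^{j}.
\]
Each iteration makes one call, and $w^{*}=x^{*}-\nabla f(x^{*})/\sqrt\kappa$ is a fixed point with $P_\Omega(w^{*})=x^{*}$. The map $2P_\Omega-I$ is nonexpansive, and $\|2\sqrt\kappa(H+\sqrt\kappa I)^{-1}-I\|\leq\theta$. This gives the known estimate $\|x^{T}-x^{*}\|\leq\theta^{T}R^{*}$ \cite{gb}. By Theorem~\ref{thm:rand}, no method has a dimension-independent guarantee of this form that is better by more than one iteration and a factor of $2$.

\section{Conclusion}\label{sec4}

A spectrum with two clusters makes an unconstrained quadratic easy for MINRES, but it gives no worst-case advantage once bounds are imposed. This remains true if the inner solver is replaced by an exact one, so it cannot be remedied by a better Krylov method or a better rule for leaving faces. For deterministic methods that access the Hessian only through Newton systems, the number of systems required is $\min\{\sqrt n,\sqrt\kappa\}$ up to logarithmic factors. In sufficiently high dimension, no method in this model, even a randomized one, has a better linear rate than a splitting method that uses a single fixed matrix. These are worst-case statements, with constants that we did not try to optimize, and they do not conflict with the gains observed in \cite{bgm} on test problems.

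Two questions remain open. The first is whether the $\sqrt n$ bound holds for randomized methods. Theorem~\ref{thm:rand} gives no polynomial bound on the dimension. Moreover, the subspaces of Section~\ref{sec21} have low dimension, a feature that randomized interior-point methods can exploit \cite{ls}, so a different construction is probably needed. The second is whether the logarithmic gap between Theorem~\ref{thm:main} and the barrier method can be closed.

\begin{thebibliography}{99}
\small
\bibitem{agv} X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In \emph{Proceedings of STOC}, 2022.
\bibitem{agz} G. W. Anderson, A. Guionnet, and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{as} Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. In \emph{Proceedings of ICML}, 2017.
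\bibitem{beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{beckfiala} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.
\bibitem{bmv} A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. In \emph{Proceedings of NeurIPS}, 2023.
\bibitem{bgm} E. G. Birgin, G. N. Grapiglia, and D. S. Marcondes. Active-set Newton-MR methods for nonconvex optimization problems with bound constraints. arXiv preprint, August 2025.
\bibitem{gencan} E. G. Birgin and J. M. Mart\'{\i}nez. Large-scale active-set box-constrained optimization method with spectral projected gradients. \emph{Computational Optimization and Applications}, 23, 2002.
\bibitem{bmbook} E. G. Birgin and J. M. Mart\'{\i}nez. \emph{Practical Augmented Lagrangian Methods for Constrained Optimization}. SIAM, 2014.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
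\bibitem{dnt} A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. \emph{Mathematical Programming}, 113, 2008.
\bibitem{dostal} Z. Dost\'al. On preconditioning and penalized matrices. \emph{Numerical Linear Algebra with Applications}, 6, 1999.
\bibitem{gb} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Transactions on Automatic Control}, 62, 2017.
\bibitem{hk} E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{ks} G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In \emph{Proceedings of COLT}, 2025.
\bibitem{ls} Y. T. Lee and A. Sidford. Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. In \emph{Proceedings of FOCS}, 2014.
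\bibitem{nemirovsky} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8, 1992.
\bibitem{nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{ouyangxu} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185, 2021.
\bibitem{sar} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{Proceedings of STOC}, 2018.
\bibitem{toddye} M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. \emph{Annals of Operations Research}, 62, 1996.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Proceedings of NeurIPS}, 2016.
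\bibitem{barrier} The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
\end{thebibliography}

\end{document}
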